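# Multistage Influence Maximization with a Matroid Constraint: A Square-Root Threshold for Graphic and Two-Budget Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization under a general matroid constraint (IM-GM) has a $(1-1/e-\epsilon)$-approximation when all seeds are chosen at once. We study the version in which seeds are committed over $T$ rounds while correlated information is revealed along an explicitly given scenario tree. The benchmark is the best policy that sees the same information.

For partition matroids the guarantee is unchanged. We show that it is lost once each seed may be charged to either of two budgets, and also for graphic matroids. For both classes, and any monotone submodular objective given by a value oracle, we give a randomized polynomial-time $\Omega(1/\sqrt{\min\{T,\log r\}})$-approximation, where $r$ is the rank. Both square roots are necessary, even for additive spread. Ratio $5/\sqrt T$ is impossible in polynomial time for constant $T>25$ unless NP ⊆ BPP. Ratio $(\log r)^{-1/2+\eta}$ is impossible for every fixed $\eta>0$ unless NP has randomized quasi-polynomial-time algorithms. We also prove, unconditionally, that graphic matroids have no constant-factor online rounding. For arbitrary matroids we obtain ratio $\Omega(1/\min\{T,\log r\})$, and the exact exponent remains open.

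## 1 Introduction

Influence maximization (IM) asks for a few users of a social network, called seeds, whose word-of-mouth reaches as many users as possible [2]. Platforms that run several campaigns, or one campaign over several rounds, need several seed sets. Huang et al. [1] unified such tasks as IM under a general matroid constraint (IM-GM). Their algorithm AMP searches for a fractional solution and rounds it without loss, which gives ratio $1-1/e-\epsilon$ for every matroid.

This guarantee assumes that all seed sets are fixed together. A platform, however, signs creators over time and learns about the market between rounds.

**Example 1 (One budget per seed).** Advertisers arrive in successive weeks, and each creator accepts a limited number of campaigns. This week's trending topics determine this week's influence probabilities and help predict later ones. Each assignment uses one creator's budget, so the constraint is a partition matroid. ∎

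**Example 2 (Two budgets per seed).** Each contract can instead be paid from either a regional budget or a product-line budget. Contracts are irrevocable, but the accounts are settled at the end. The sets of contracts that can be paid for again form a matroid. ∎

Offline, the two examples have the same optimal ratio. We ask whether this is still true when seeds are committed in stages. Existing results suggest that a constant ratio might survive. Independent additive values admit ratio $1/2$ for every matroid [7]. Under arbitrary correlations, uniform matroids can be rounded online without loss [10]. The hardness results that we know for matroids against the best policy only exclude ratios close to 1 [8, 13].

We prove that no constant ratio survives, and we find the threshold for Example 2 and for graphic matroids.

| Matroid class | Ratio achieved in polynomial time | Ratio ruled out (conditionally) |
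|---|---|---|
| Partition | $1-1/e-\epsilon$ (standard tools) | $1-1/e+\epsilon$ [22] |
| Graphic, two-budget, frame | $\Omega(1/\sqrt{\min\{T,\log r\}})$ | $5/\sqrt T$ and $(\log r)^{-1/2+\eta}$ |
| Arbitrary | $\Omega(1/\min\{T,\log r\})$ (standard tools) | as in the row above |

Our contributions are the following.

- We give an online rounding algorithm, TokenRound, that loses a factor $O(\sqrt{\min\{T,\log r\}})$ on frame matroids. It needs no knowledge of the future. On an explicit scenario tree, it yields the algorithm in the middle row (§4).
- We prove the hardness results in the middle row, under the complexity assumptions stated in the abstract. They hold for additive spread, on both graphic and two-budget matroids (§5).
- We show unconditionally that the loss of TokenRound is optimal up to a constant in terms of $T$, and up to $O(\sqrt{\log\log r})$ in terms of $r$ (§5).

## 2 Preliminaries

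We fix notation in §2.1, define the problem in §2.2, describe the matroid classes in §2.3, and state the results that we use in §2.4.

### 2.1 Terminology and Notations

Let $\mathsf M=(U,\mathcal I)$ be a matroid of rank $r\ge2$, given by an independence oracle. We delete its loops. The matroid polytope $P(\mathsf M)$ consists of the vectors $\mathbf x\ge0$ with $\mathbf x(A)\le\operatorname{rank}(A)$ for all $A\subseteq U$. We call $\mathbf x(A)=\sum_{u\in A}x_u$ the *mass* of $A$.

Every objective $\sigma:2^U\to\mathbb R_+$ is monotone and submodular, with $\sigma(\emptyset)=0$. We write $\sigma(u\mid S)=\sigma(S\cup\{u\})-\sigma(S)$. The multilinear extension $F(\mathbf x)$ is the expected value of $\sigma$ on a set that contains each $u$ independently with probability $x_u$. It is concave along nonnegative directions, so $F(c\mathbf x)\ge cF(\mathbf x)$ for $c\in[0,1]$ [4].

### 2.2 Problem Formulation

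**Definition 1 (Multistage IM-GM).** The input consists of:

- a matroid whose ground set is split into rounds $U_1,\dots,U_T$;
- an explicit rooted tree whose leaves, the *scenarios*, have depth $T$ and given probabilities;
- a value oracle for an objective $\sigma_\omega$ in each scenario $\omega$.

A scenario $\omega$ is drawn. In round $t$, a *policy* sees the depth-$t$ ancestor $\omega_t$ of $\omega$ and irrevocably selects a subset of $U_t$. The union $S$ of its selections must be independent. The goal is to maximize $\mathbb E[\sigma_\omega(S)]$, and OPT denotes the maximum over all policies.

An algorithm has ratio $\rho$ if it produces a policy with expected value at least $\rho\cdot\mathrm{OPT}$. With one scenario, the problem is IM-GM. In applications, $\sigma_\omega$ is the spread under the edge probabilities of scenario $\omega$, represented by its coverage of sampled reverse reachable sets [1, 3]. The information revealed does not depend on which seeds are selected.

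### 2.3 Representative Matroids

**Two-budget matroids.** Each budget has a positive integer capacity, and each element lists one or two budgets. A set is independent if each of its elements can be charged to a listed budget within the capacities. Lists of length one give the partition matroids. The edges of a graph, with its vertices as unit budgets, give the *bicircular* matroid of the graph.

**Graphic matroids.** The elements are the edges of a graph, and the independent sets are the forests.

**Frame matroids** [19]. Here $\mathsf M$ is the restriction of a matroid $\mathsf M^+$ on a disjoint union $U\cup W$. The set $W$ is independent, and every $u\in U$ is spanned by at most two of its members. We call the members of $W$ *tokens*. The *ends* of $u$ are the tokens in the unique minimal subset of $W$ that spans $u$.

Graphic matroids are frame matroids: add an apex vertex and let $W$ be its edges. So are two-budget matroids with unit capacities: for each budget, add an element that lists only that budget. We assume that the lists, graph or frame are given.

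The ends of the elements of one base span all of $U$. After discarding unused tokens, we therefore have $|W|\le2r$. Let $U[W']$ be the set of elements with all their ends in $W'$. Every $\mathbf x\in P(\mathsf M)$ satisfies

$$\mathbf x(U[W'])\le|W'|\qquad\text{for all }W'\subseteq W. \tag{1}$$

### 2.4 Existing Tools

**Fact 1 (Continuous greedy [4, 6]).** Let $P\subseteq[0,1]^n$ be a down-closed polytope that contains the unit vectors and admits polynomial-time linear optimization. Let $\sigma$ be given by a value oracle. For fixed $\epsilon>0$, a randomized polynomial-time algorithm finds $\mathbf x\in P$ with $\mathbb E[F(\mathbf x)]\ge(1-1/e-\epsilon)\max\{\sigma(S):\mathbf 1_S\in P\}$.

**Fact 2 (Swap rounding [5]).** Given $\mathbf x\in P(\mathsf M)$, one can sample in polynomial time an independent set $S$ with $\mathbb E[\sigma(S)]\ge F(\mathbf x)$ for every objective $\sigma$.

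**Fact 3 (Gap coloring [23]).** For some constant $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.

**Fact 4 (Parallel repetition [24]).** Suppose that a two-prover one-round game has answer sets of constant size and value at most a constant below 1. Then its $m$-fold parallel repetition has value $2^{-\Omega(m)}$.

## 3 Related Work

Offline submodular maximization under a matroid is well understood. The optimal ratio is $1-1/e$ [4, 22], and recent work addresses efficiency [1, 18]. Adaptive IM [17] and adaptive multi-round IM [16] use feedback from the policy's own cascades, which is a different information model from ours.

Approximating the best online policy has been studied mainly for independent arrivals [9]. In that setting, DeHaan and Pashkovich [8] show that some constant ratio is PSPACE-hard for graphic matroids. Escoffier et al. [13] prove APX-hardness for two-stage stochastic maximum spanning trees. Recent algorithms for correlated inputs treat packing with additive error [11] and the selection of one item [12]. Dughmi et al. [14] prove a logarithmic gap for pairwise independent values, but their benchmark sees the future.

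Naor, Srinivasan and Wajc [10] study online dependent rounding for uniform matroids and bipartite matchings and apply it to multistage stochastic optimization. Our passage from rounding to policies follows theirs. Fu et al. [15] rule out oblivious contention resolution for graphic and transversal matroids. Their schemes do not know $\mathbf x$, whereas ours see each coordinate on arrival.

We borrow several ingredients. The levels in §4.3 are the standard degree-peeling decomposition [21]. Charging elements to vertices or frame elements is familiar from secretary algorithms [20]. Lemma 5 is the monotonicity argument of [6]. Lemma 8 adapts Feige's coverage reduction [22], using the color symmetry of [23]. To our knowledge, the token-moving scheme with its nested witnesses and the product construction of §5.1 are new.

## 4 Element Selection

We give an overview (§4.1), describe the search (§4.2) and the rounding (§4.3), and combine them (§4.4). All lemmas are proved in Appendix A.

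### 4.1 Overview

**Main idea of existing solutions.** AMP first finds a fractional solution and then rounds it by exchanges between bases. The search extends directly to scenario trees. The rounding must now be *online*. In round $t$ it sees the coordinates of $\mathbf x$ on $U_t$ and must decide on $U_t$. The vector $\mathbf x$ does not depend on the coins of the rounding.

**Limitations of existing solutions.** Exchanges are unavailable, because a selected element cannot be removed. One could instead charge each selected element permanently to one of its ends. This can lose a factor $\Omega(T)$. In a knockout tournament, each round offers a perfect matching on the remaining vertices, and a random end of each edge advances. The offered edges form a tree. If each is selected with probability $c$, the winner is charged $cT/2$ times in expectation, so $c\le2/T$.

**Our proposal.** We select elements at a small rate $c$ and let their charges move. A selected element holds the token of one end and tries to switch when that end becomes crowded. If the other token is taken, the element keeps its current token forever. Such a loss requires at least two sampled elements, so it occurs at rate $O(c^2)$. We show that each token is exposed to this risk in only $O(\min\{T,\log r\})$ phases, which gives the square root.

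### 4.2 Search on the Scenario Tree

A *fractional policy* assigns to each depth-$t$ node a vector on $U_t$. For each scenario $\omega$, the concatenation $\mathbf x(\omega)$ along its path must lie in $P(\mathsf M)$. Let $F_\omega$ be the multilinear extension of $\sigma_\omega$.

**Lemma 1.** For every matroid and fixed $\epsilon>0$, a randomized polynomial-time algorithm finds a fractional policy with $\mathbb E[F_\omega(\mathbf x(\omega))]\ge(1-1/e-\epsilon)\mathrm{OPT}$.

### 4.3 Token Rounding

Let $\mathsf M$ be a frame matroid, and let $\mathbf x\in[0,1]^U$ satisfy (1). Put $U_{\le t}=U_1\cup\dots\cup U_t$. In round $t$, define $W^t_0=W$ and

$$W^t_{y+1}=\big\{v\in W^t_y:\ \text{the elements of }U_{\le t}\cap U[W^t_y]\text{ with end }v\text{ have mass}>4\big\}.$$

The *level* $\ell_t(v)$ is the largest $y$ with $v\in W_y^t$. The *host* of $u\in U_{\le t}$ in round $t$ is its end of lowest level, with ties broken by a fixed order on $W$.

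**Lemma 2.** Levels lie in $\{0,\dots,\lfloor\log_2|W|\rfloor\}$ and never decrease over time. In every round, the elements hosted by any one token have mass at most 4.

Set

$$\Lambda=\min\{T,\ 1+\lfloor\log_2|W|\rfloor\},\qquad c=\frac1{32\sqrt\Lambda}.$$

**Algorithm 1: TokenRound.** Initially $S=\emptyset$ and all tokens are free. In each round $t$:

1. Compute the levels and hosts.
2. Go through the unfrozen elements $u\in S$ whose host has changed, one at a time. If the new host is free, $u$ takes it and releases its old token. Otherwise, $u$ becomes *frozen* and keeps its old token forever.
3. Go through the elements $u\in U_t$, one at a time. Make $u$ *active* independently with probability $cx_u$. If $u$ is active and all its ends are free, add $u$ to $S$ and let it take its host.

**Lemma 3.** The set $S$ is always independent.

The next lemma traces every frozen token to a chain of active elements that belong to one phase.

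**Lemma 4.** There are sets $D_j(v)\subseteq U$, for $j\in[\Lambda]$ and $v\in W$, that depend only on $\mathbf x$ and have the following properties. Each $D_j(v)$ consists of elements with end $v$ and has mass at most 8. Whenever a frozen element holds a token $v_0$, there are an index $j$ and distinct, already selected elements $u_1,\dots,u_k$, with $k\ge2$, such that

- $u_i\in D_j(v_{i-1})$ for $1\le i\le k$, where
- $v_i$ is the end of $u_i$ other than $v_{i-1}$, for $1\le i<k$.

We call any sequence of at least two distinct elements that meets these two conditions for some $j$ a *witness at $v_0$*. We also need to pass from selection probabilities to submodular values.

**Lemma 5.** Let $c\in[0,1]$, and let $R$ contain each $u$ independently with probability $cx_u$. For each $u$, let $\mathcal E_u$ be an increasing event determined by $R\setminus\{u\}$, with probability at most $1/2$. If $S$ contains every $u\in R$ for which $\mathcal E_u$ fails, then $\mathbb E[\sigma(S)]\ge(c/2)F(\mathbf x)$.

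**Theorem 1.** For every frame matroid, every $\mathbf x\in[0,1]^U$ satisfying (1), and every objective $\sigma$, TokenRound selects online an independent set $S$ with

$$\mathbb E[\sigma(S)]\ge\frac{F(\mathbf x)}{64\sqrt\Lambda}.$$

*Proof.* For $u\in U_t$, let $\mathcal E_u$ be the event that, for some end $v$ of $u$, one of the following holds:

- an element other than $u$ that $v$ hosts in round $t$ is active;
- some witness at $v$ that avoids $u$ consists of active elements.

This event is increasing and does not depend on the coin of $u$. During Step 3, every unfrozen selected element holds its current host. By Lemma 4, an active $u$ is therefore selected unless $\mathcal E_u$ occurs.

Fix $j$ and $k$, and sum over $u_k,u_{k-1},\dots,u_1$ in turn. The expected number of fully active witnesses at $v$ with this index and length is at most $(8c)^k$. Hence

$$\Pr[\mathcal E_u]\le2\Big(4c+\Lambda\sum_{k\ge2}(8c)^k\Big)\le2\Big(\frac18+\frac{1/16}{3/4}\Big)<\frac12 .$$

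Lemmas 3 and 5 finish the proof. ∎

### 4.4 Putting It Together

The other matroid classes need only a reduction or standard arguments.

**Lemma 6.** Every $\mathbf x\in P(\mathsf M)$ can be rounded online in polynomial time, without knowing $\sigma$, so that $\mathbb E[\sigma(S)]\ge\rho F(\mathbf x)$, where

- (a) $\rho=\Omega(1/\sqrt{\min\{T,\log r\}})$ for two-budget matroids with any capacities;
- (b) $\rho=\Omega(1/\min\{T,\log r\})$ for all matroids;
- (c) $\rho=1$ for partition matroids with unit capacities.

**Correctness.** Compute the fractional policy of Lemma 1 and round $\mathbf x(\omega)$ as the scenario unfolds. Conditional on the fractional policy and on $\omega$, both $\mathbf x(\omega)$ and $\sigma_\omega$ are fixed. Thus Theorem 1 or Lemma 6 applies.

For a partition matroid, we first replace each part of capacity $k$ by $k$ copies of capacity one. A set of copies receives the value of the underlying elements. This preserves OPT, since a policy can place its $i$-th selection from a part in the $i$-th copy.

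**Running time.** The search is polynomial in the input size. TokenRound performs $O(\log|W|)$ peeling passes per round, so it takes $O(T(|U|+|W|)\log|W|)$ operations.

**Theorem 2.** Multistage IM-GM has randomized polynomial-time algorithms with ratio

- $\Omega(1/\sqrt{\min\{T,\log r\}})$ for frame matroids, including graphic matroids, and for two-budget matroids;
- $\Omega(1/\min\{T,\log r\})$ for all matroids;
- $1-1/e-\epsilon$ for partition matroids and any fixed $\epsilon>0$.

## 5 Lower Bounds

We turn a set system into a multistage instance in §5.1. A simple set system gives the rounding lower bound in §5.2, and a computationally hard one gives inapproximability in §5.3.

### 5.1 A Product Construction

**Main idea.** In each round, the policy joins points to hubs. It then learns which points remain valuable. A hub that was joined to two surviving points uses up one unit of their rank. The product structure makes these losses add up over all rounds.

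**Detailed construction.** Let $Q$ be a finite set and $\mathcal H$ a multiset of $K$-element subsets of $Q$. Assume that the system is *balanced*: a uniformly random $h\in\mathcal H$ contains each member of $Q$ with probability $K/|Q|$.

The *points* are the tuples in $Q^T$. A *$t$-line* is a set of points obtained by fixing all coordinates except the $t$-th. Each $t$-line has $K$ *hubs* of its own, numbered $1,\dots,K$. The set $U_t$ consists of the edges that join each $t$-line's hubs to all points of that line. The matroid is either the graphic or the bicircular matroid of this bipartite graph. Forests are independent in both. In both, an independent set has at most $|A|$ edges inside any vertex set $A$.

Draw $h_1,\dots,h_T$ independently and uniformly from $\mathcal H$. In round $t$ the policy knows $h_1,\dots,h_{t-1}$. The set $h_T$ is used only in the analysis. A point $p$ is *live* in round $t$ if $p_i\in h_i$ for all $i<t$. The number of live points is

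$$n_t=K^{t-1}|Q|^{T-t+1}.$$

An edge of $U_t$ has weight $1/n_t$ if its point is live in round $t$, and weight 0 otherwise.

**Lemma 7.**

(a) For each $t$, suppose that $Q$ is split into $K$ numbered classes, each of which meets $h_t$ exactly once. In round $t$, join every live point $p$ to the hub of its $t$-line that is numbered by the class of $p_t$. The selected edges form a forest of weight $T$.

(b) Let $\varphi$ be a convex function such that

$$\mathbb E_h\big[(|Y\cap h|-1)^+\big]\ge\varphi\big(K|Y|/|Q|\big)\qquad\text{for all }Y\subseteq Q.$$

If a policy has expected weight $\mu T$, then $\mu\le2$ and $\varphi(\mu)\le1/T$.

### 5.2 Limits of Online Rounding

**Theorem 3.** For every $T\ge2$, there is a $T$-round instance with additive weights, on a graphic matroid of rank at most $3T^T$, in which a fractional policy has value $T$ and $\mathrm{OPT}\le\sqrt{8T}$. The same holds for a bicircular matroid. Thus online rounding must lose factors $\Omega(\sqrt T)$ and $\Omega(\sqrt{\log r/\log\log r})$ in the worst case, even when it knows the scenario tree.

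*Proof.* Take $|Q|=T$ and $K=2$, and let $\mathcal H$ contain all pairs. The graph has $3T^T$ vertices.

Put $x_u=1/2$ on every edge of positive weight and $x_u=0$ elsewhere. This uses only information available in the edge's round, and it has value $T$. To check feasibility, fix $h_1,\dots,h_T$ and, for each $t$, choose two classes that separate the pair $h_t$. Lemma 7(a) gives a forest. Swapping the class numbers in every round gives another, and $\mathbf x(\omega)$ is the average of the two.

For $Y\subseteq Q$ and $s=2|Y|/T$,

$$\Pr[h\subseteq Y]=\frac{|Y|(|Y|-1)}{T(T-1)}\ge\frac{s^2}4-\frac1T .$$

Lemma 7(b) gives $\mu^2\le8/T$ for every policy. ∎

### 5.3 Hardness of Approximation

In Theorem 3, even the best policy has small value. For hardness, collisions must be avoidable when an NP witness exists and unavoidable otherwise.

**Lemma 8.** Given an $n$-vertex instance of Fact 3 and $T\ge2$, one can build a balanced system $(Q,\mathcal H)$ in time $n^{O(\log T)}2^{T^{O(1)}}$. It has $|Q|=n^{O(\log T)}$, the set size $K$ divides $|Q|$, and the following hold.

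(a) If the graph is 3-colorable, then $Q$ splits into $K$ classes, each of which meets every $h\in\mathcal H$ exactly once.

(b) Otherwise, for every $Y\subseteq Q$ and $s=K|Y|/|Q|$,

$$\mathbb E_h\big[(|Y\cap h|-1)^+\big]\ge s-1+e^{-s}-\sqrt s/T .$$

**Theorem 4.** The following hold for graphic matroids and for two-budget matroids with unit capacities. They hold even when each $\sigma_\omega$ is the Independent Cascade or Linear Threshold spread on a union of disjoint stars.

(i) For every constant $T>25$, no randomized polynomial-time algorithm has ratio $5/\sqrt T$ on $T$-round instances, unless NP ⊆ BPP.

(ii) For every fixed $\eta\in(0,1/2)$, no randomized quasi-polynomial-time algorithm has ratio $\Omega((\log r)^{-1/2+\eta})$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}n})$.

*Proof.* Apply §5.1 to the system of Lemma 8. In the colorable case, the classes do not depend on $h_t$. Lemma 7(a) therefore describes a policy of weight $T$.

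In the other case, apply Lemma 7(b) to the convex function of Lemma 8(b). The inequality $e^{-s}\ge(2-s)/(2+s)$ gives $s-1+e^{-s}\ge s^2/(2+s)$. Since $\mu\le2$, we obtain $\mu^2/4\le(1+\sqrt2)/T$. So every policy has expected weight at most $\sqrt{10T}$.

We now express the weights as spreads. Let $Z=|U|=TK|Q|^T$, which every $n_t$ divides. Make each $u\in U_t$ a creator with $Z/n_t$ private followers. Its arcs to them have probability 1 if its point is live in round $t$, and probability 0 otherwise. Under either diffusion model,

$$\sigma_\omega(S)=|S|+Z\cdot\operatorname{weight}(S).$$

Thus $\mathrm{OPT}\ge ZT$ in the colorable case. Otherwise $\mathrm{OPT}\le Z(\sqrt{10T}+1)\le4.2\,Z\sqrt T$.

On a colorable instance, an algorithm with ratio $5/\sqrt T$ has expected value at least $5Z\sqrt T$. No policy has value above $Z(2T+1)$. Fixing the algorithm's coins therefore gives a policy of value above $4.2\,Z\sqrt T$ with probability $\Omega(1/\sqrt T)$. That value can be computed exactly on the tree, so repetition decides the instance of Fact 3.

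The reduction takes time $(|Q||\mathcal H|)^{O(T)}$. This is polynomial for constant $T$, which proves (i).

For (ii), take $T=\lceil(\log n)^{1/\eta}\rceil$. The instance has quasi-polynomial size, and

$$\log r=O(T\log T\log n)=O(T^{1+\eta}\log T).$$

Hence $(\log r)^{1/2-\eta}=o(\sqrt T)$, and the assumed ratio exceeds $5/\sqrt T$ for large $n$. ∎

## 6 Conclusions

The search step of IM-GM extends to explicit scenario trees for every matroid, but lossless rounding does not. For graphic, two-budget and frame matroids, the best polynomial-time ratio is $\Theta(1/\sqrt T)$ in terms of the number of rounds and $(\log r)^{-1/2\pm o(1)}$ in terms of the rank, under the assumptions of Theorem 4.

We have not determined the exponent for arbitrary matroids, where it lies between $1/2$ and $1$. Lemma 4 relies on each element having at most two ends. Our search also needs an explicit tree, although TokenRound can round a fractional policy obtained in any other way.

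## References

[1] Y. Huang, S. Zhang, L. V. S. Lakshmanan, W. Lin, X. Xiao, B. Tang. Efficient and effective algorithms for a family of influence maximization problems with a matroid constraint. PVLDB 18(2); arXiv:2410.16603.

[2] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[3] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA 2014.

[4] G. Călinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput., 2011.

[5] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.

[6] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput., 2014.

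[7] R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. STOC 2012.

[8] I. DeHaan, K. Pashkovich. Matroid Bayesian online selection. SAGT 2024.

[9] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. EC 2021.

[10] J. Naor, A. Srinivasan, D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. SODA 2025.

[11] S. Cetin, Y. Chen, D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[12] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

[13] B. Escoffier, L. Gourvès, J. Monnot, O. Spanjaard. Two-stage stochastic matching and spanning tree problems: Polynomial instances and approximation. European J. Oper. Res., 2010.

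[14] S. Dughmi, Y. H. Kalayci, N. Patel. Limitations of stochastic selection problems with pairwise independent priors. STOC 2024.

[15] H. Fu, P. Lu, Z. G. Tang, A. Turkieltaub, H. Wu, J. Wu, Q. Zhang. Oblivious online contention resolution schemes. SOSA 2022.

[16] L. Sun, W. Huang, P. S. Yu, W. Chen. Multi-round influence maximization. KDD 2018.

[17] D. Golovin, A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. JAIR, 2011.

[18] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021.

[19] T. Zaslavsky. Frame matroids and biased graphs. European J. Combin., 1994.

[20] J. A. Soto, A. Turkieltaub, V. Verdugo. Strong algorithms for the ordinal matroid secretary problem. Math. Oper. Res., 2021.

[21] L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. Distributed Computing, 2010.

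[22] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[23] U. Feige, M. M. Halldórsson, G. Kortsarz, A. Srinivasan. Approximating the domatic number. SIAM J. Comput., 2002.

[24] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[25] M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica, 1981.

[26] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.

## A Proofs

### A.1 Proofs for Results in Section 4

**Proof of Lemma 1.** Take as ground set the pairs $(u,a)$, where $u\in U_t$ and $a$ is a tree node of depth $t$. A set $\hat S$ of pairs selects, in scenario $\omega$, the set

$$S(\omega)=\bigcup_t\{u\in U_t:(u,\omega_t)\in\hat S\}.$$

The function $\hat S\mapsto\mathbb E[\sigma_\omega(S(\omega))]$ is monotone and submodular. It can be evaluated in polynomial time, and its multilinear extension is $\mathbb E[F_\omega(\mathbf x(\omega))]$.

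The fractional policies form a down-closed polytope that contains the unit vectors. Its integral points are the deterministic policies, one of which is optimal. To separate over it, we separate over $P(\mathsf M)$ once per scenario. Linear optimization therefore takes polynomial time [25], and Fact 1 applies. ∎

**Proof of Lemma 2.** Every element has at most two ends, so (1) gives

$$4|W^t_{y+1}|\le2\,\mathbf x(U[W^t_y])\le2|W^t_y|.$$

This bounds the levels. Induction on $y$ gives $W^t_y\subseteq W^{t+1}_y$, because the mass in the definition grows with both $U_{\le t}$ and $W^t_y$.

Finally, let $y=\ell_t(v)$. Every element hosted by $v$ lies in $U_{\le t}\cap U[W^t_y]$. These elements have mass at most 4, since $v\notin W^t_{y+1}$. ∎

**Proof of Lemma 3.** Let $C$ be the set of free tokens. We show that $S\cup C$ always has size $|W|$ and the same span as $W$ in $\mathsf M^+$. It is then independent.

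If $u$ has ends $v$ and $w$, then $\{u,v,w\}$ is a circuit, so any two of its members have the same span. Selecting $u$ with host $v$ replaces $\{v,w\}$ by $\{u,w\}$ in $S\cup C$. Moving $u$ from $v$ to a free token $w$ replaces $\{u,w\}$ by $\{u,v\}$. An element with one end replaces a token parallel to it and never moves. Freezing changes neither $S$ nor $C$. ∎

**Proof of Lemma 4.** We define two families of sets, one indexed by rounds and one by levels.

- For a round $b$, let $B_b(v)$ contain the elements that $v$ hosts in round $b-1$ or round $b$.
- For an integer $y$, let $N_y(v)$ contain the elements that $v$ hosts in the last round in which its level is at most $y$. It is empty if there is no such round. Put $A_y(v)=N_{y-1}(v)\cup N_y(v)$.

By Lemma 2, each $B_b(v)$ and each $A_y(v)$ has mass at most 8. There are $T$ rounds and $1+\lfloor\log_2|W|\rfloor$ levels. We show that both families have the required property, and we let $D$ be the one with fewer indices.

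*Step 1: extracting a chain.* Let $u_1$ be the frozen element that holds $v_0$, and let $v_1$ be its other end. Immediately after $u_1$ last took $v_0$, the token $v_1$ was free. This is so whether $u_1$ took $v_0$ in Step 2 or in Step 3 of the algorithm. When $u_1$ froze, some element $u_2$ held $v_1$. Thus $u_2$ took $v_1$ strictly after $u_1$ took $v_0$.

If $u_2$ was already frozen at that moment, repeat the argument with $u_2$. The freezing moments strictly decrease, so the process stops. It ends with an element $u_k$, where $k\ge2$, that holds $v_{k-1}$ and is unfrozen at the moment when $u_{k-1}$ freezes.

At that moment, each $u_i$ holds $v_{i-1}$. The times at which they took their current tokens strictly increase with $i$, so the elements are distinct.

Let $a_i$ be the round in which $u_i$ took that token. For $i<k$, let $b_i$ be the round in which $u_i$ froze. Put $b=b_k=b_{k-1}$. Then

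$$a_1\le\dots\le a_k\le b=b_k=b_{k-1}\le\dots\le b_1. \tag{2}$$

An unfrozen element moves or freezes in every round in which its host changes. Consequently:

$$v_{i-1}\text{ hosts }u_i\text{ in round }a_i\text{ and in all later rounds before }b_i. \tag{3}$$

Moreover, for $i<k$, the token $v_i$ hosts $u_i$ in round $b_i$.

*Step 2: a common round.* If $a_i=b$, then $v_{i-1}$ hosts $u_i$ in round $b$. Otherwise, (2) and (3) show that it hosts $u_i$ in round $b-1$. Thus $u_i\in B_b(v_{i-1})$ for all $i$.

*Step 3: a common level.* A host is an end of lowest level, and levels never decrease. For $i<k$, this gives

$$\ell_{a_i}(v_{i-1})\le\ell_{a_i}(v_i)\le\ell_{a_{i+1}}(v_i),\qquad \ell_{b_{i+1}}(v_i)\le\ell_{b_i}(v_i)\le\ell_{b_i}(v_{i-1}).$$

Each interval $[\ell_{a_i}(v_{i-1}),\ell_{b_i}(v_{i-1})]$ therefore contains the next one. All of them contain $y=\ell_b(v_{k-1})$. Fix $i$ and write $v=v_{i-1}$.

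Suppose that $v$ has level $y$ in one of the rounds listed in (3). The level of the other end of $u_i$, if there is one, cannot decrease. So $v$ continues to host $u_i$ for as long as its own level is $y$, and $u_i\in N_y(v)$.

Otherwise, $\ell_{a_i}(v)<y\le\ell_{b_i}(v)$. The last round in which $v$ has level at most $y-1$ then lies in $[a_i,b_i-1]$. By (3), $u_i\in N_{y-1}(v)$.

In both cases $u_i\in A_y(v_{i-1})$, as required. ∎

**Proof of Lemma 5.** Fix an order on $U$, and let $R_{<u}$ be the part of $R$ before $u$. Monotonicity and submodularity give

$$\sigma(S)\ge\sum_u\mathbb 1[u\in R]\cdot\mathbb 1[\mathcal E_u\text{ fails}]\cdot\sigma(u\mid R_{<u}).$$

The last two factors are non-increasing functions of $R\setminus\{u\}$. By Harris's inequality [26], two such functions of independent variables have nonnegative covariance. Hence

$$\mathbb E[\sigma(S)]\ge\frac12\sum_ucx_u\,\mathbb E[\sigma(u\mid R_{<u})]=\frac12F(c\mathbf x)\ge\frac c2F(\mathbf x).\qquad∎$$

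**Proof of Lemma 6.** (a) We may cap the capacities $k_v$ at $r$. At most $2r$ budgets are listed, because an element that lists a budget listed by no member of a base could be added to that base.

Split each budget $v$ into $k_v$ unit tokens, so that $|W|\le2r^2$. Replace each element $u$ by one copy for each way of choosing a token from each of its budgets. Divide $x_u$ equally among the copies, and call the result $\mathbf x'$.

Since $\mathbf x$ is a convex combination of independent sets, its mass can be charged fractionally with load at most $k_v$ on each budget $v$. Charging each copy in the same proportions puts load at most 1 on each token. Thus $\mathbf x'$ satisfies (1).

Run TokenRound on the copies and select the underlying elements, which form an independent set. Under independent sampling from $\mathbf x'$, some copy of $u$ appears with probability at least $1-e^{-x_u}\ge(1-1/e)x_u$. The multilinear value of $\mathbf x'$ is therefore at least $(1-1/e)F(\mathbf x)$. Theorem 1 gives the claim.

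(b) For $\rho=1/T$, choose one round uniformly at random and apply Fact 2 to that round alone. The bound follows from subadditivity.

For the logarithmic bound, we use first-fit. Activate each $u$ with probability $x_u/2$. Put each active element into the first of the sets $I_1,I_2,\dots$ that remains independent with it. Let $R_i$ contain the active elements that are not placed in $I_1,\dots,I_{i-1}$.

An element lies in $R_{i+1}$ exactly when it lies in $R_i$ and is spanned by earlier members of $R_i$. Hence $R_i$ is an increasing function of the active set. Each element's coin is independent of all earlier placements, so

$$\mathbb E|R_{i+1}|\le\tfrac12\,\mathbb E[\mathbf x(\operatorname{span}R_i)]\le\tfrac12\,\mathbb E|R_i|.$$

Since $\mathbb E|R_1|\le r/2$, we have $\mathbb E|R_L|\le1/2$ for $L=\lceil\log_2r\rceil+1$. Let $\mathcal E_u$ be the event that $R_L$ has a member earlier than $u$. Lemma 5 gives $\mathbb E[\sigma(I_1\cup\dots\cup I_L)]\ge F(\mathbf x)/4$. Select $I_i$ for a uniform index $i\in[L]$ drawn in advance. By subadditivity, its expected value is at least $F(\mathbf x)/(4L)$.

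(c) For each part, draw an independent uniform threshold in $(0,1]$. Select the element, if any, at which the part's cumulative mass first reaches the threshold. Each $u$ is selected with probability $x_u$.

Fix the set $A$ chosen in the other parts. Selection by threshold has expected value $\sigma(A)+\sum_ux_u\sigma(u\mid A)$, where the sum is over the current part. By submodularity, this is at least the value of independent sampling in that part. Replacing independent sampling by thresholds, one part at a time, proves the claim. ∎

### A.2 Proofs for Results in Section 5

**Proof of Lemma 7.** (a) We show by induction that, before round $t$, the selected edges form a forest in which the live points lie in distinct components. This holds for $t=1$.

Round $t$ adds vertex-disjoint stars whose centers are unused hubs and whose leaves are live points, so it creates no cycle. The leaves of one star are the points of a $t$-line whose $t$-th coordinates form one class. Exactly one of these coordinates lies in $h_t$, so exactly one leaf stays live. This maintains the invariant. Each round selects $n_t$ edges of weight $1/n_t$.

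(b) We may take the policy to be deterministic, since the final averaging also covers its coins. Call a hub of round $t$ live if the points of its line are live in that round. There are

$$m_t=K^t|Q|^{T-t}=n_tK/|Q|\le n_t$$

such hubs. At most $n_t+m_t\le2n_t$ selected edges join them to live points, so $\mu\le2$.

For a live hub $g$ of round $t$, let $Y_g\subseteq Q$ contain the $t$-th coordinates of the points joined to $g$. Put $s_g=K|Y_g|/|Q|$. The weight collected in round $t$ is $\sum_g|Y_g|/n_t$, which equals the average of $s_g$ over the live hubs of that round.

Let $J=h_1\times\dots\times h_T$. For every hub $g$, let $X_g$ be the number of selected edges between $g$ and $J$. Consider $J$ together with the hubs that have $X_g\ge1$. This vertex set contains at most as many selected edges as vertices, so

$$\sum_g(X_g-1)^+\le|J|=K^T. \tag{4}$$

Condition on $h_1,\dots,h_{t-1}$, which fixes the sets $Y_g$ of round $t$. The line of a live hub meets $J$ exactly when its $i$-th coordinate lies in $h_i$ for all $i>t$. By balance, this has probability $(K/|Q|)^{T-t}=K^T/m_t$, independently of $h_t$. When it happens, $X_g=|Y_g\cap h_t|$. The conditional expected contribution of round $t$ to (4) is therefore at least

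$$\frac{K^T}{m_t}\sum_{g\text{ live}}\varphi(s_g).$$

Take expectations, sum over $t$, and divide by $TK^T$. The resulting average of $\varphi(s_g)$ is at most $1/T$, and the same average of $s_g$ is $\mu$. Jensen's inequality gives $\varphi(\mu)\le1/T$. ∎

**Proof of Lemma 8.** Let $(V_0,E_0)$ be the 5-regular graph. Consider the following game. The verifier chooses a uniform vertex and a uniform edge incident to it. The first prover sees the edge and returns one of its six proper colorings. The second prover sees the vertex and returns a color. They win if they agree on that vertex.

In the non-colorable case, the second prover's answers leave at least a $\gamma$ fraction of the edges monochromatic. The value of the game is then at most $1-\gamma/2$. By Fact 4, we can choose $m=O(\log T)$ so that the $m$-fold repetition has value at most $T^{-2}$.

*The system.* Let $Q$ consist of the pairs $(e,\alpha)$, where $e\in E_0^m$ and $\alpha$ gives a proper coloring of each of the $m$ edges separately. Put $K=6^m$, so that $|Q|=K|E_0|^m$. If $z\in V_0^m$ is incident to $e$ in every coordinate, let $\alpha|_z\in[3]^m$ be the colors that $\alpha$ gives to $z$.

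To draw $h$, first choose $z\in V_0^m$ uniformly. For every $\beta\in[3]^m$, independently choose a uniform tuple $e_\beta$ of edges incident to $z$. Set

$$h=\{(e_\beta,\alpha):\ \beta\in[3]^m,\ \alpha|_z=\beta\}.$$

Each $\beta$ contributes $2^m$ pairs, and different $\beta$ contribute different pairs. Hence $|h|=K$. Let $\mathcal H$ list all $n^m5^{m3^m}$ outcomes, which gives the stated running time.

A fixed pair $(e,\alpha)$ lies in $h$ with probability $2^mn^{-m}5^{-m}=|E_0|^{-m}=K/|Q|$. So the system is balanced.

*Part (a).* Let $\chi$ be a proper 3-coloring. For each tuple $\tau$ of $m$ permutations of $[3]$, form the class of pairs $(e,\alpha)$ in which $\alpha$ colors the $i$-th edge by $\tau_i\circ\chi$ for every $i$. Exactly one permutation maps a given ordered pair of distinct colors to another. The $6^m$ classes therefore partition $Q$.

The class of $\tau$ has exactly one pair with first entry $e_\beta$. Its restriction to $z$ is $(\tau_i(\chi(z_i)))_{i\le m}$, which does not depend on $\beta$. This restriction equals $\beta$ for exactly one $\beta$, so the class meets $h$ exactly once.

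*Part (b).* Fix $Y$. Let $Y_e=\{\alpha:(e,\alpha)\in Y\}$ and $X=|Y\cap h|$. Then $\mathbb E[X]=\mathbb E_e|Y_e|=s$, where $e$ is uniform.

Condition on $z$. Let $q_\beta$ be the probability that $Y_{e_\beta}$ contains some $\alpha$ with $\alpha|_z=\beta$. Put $q^*_z=\max_\beta q_\beta$ and $s_z=\mathbb E[X\mid z]$, so that $s_z\ge\sum_\beta q_\beta$. The tuples $e_\beta$ are independent, so

$$\pi_z:=\Pr[X=0\mid z]=\prod_\beta(1-q_\beta).$$

We claim that $\pi_z\ge e^{-s_z}-q_z^*$. This is clear if $q_z^*=1$. Otherwise, the inequality $1-q\ge e^{-q/(1-q)}$ and the weighted AM–GM inequality give

$$e^{-s_z}\le\pi_z^{\,1-q_z^*}\le(1-q_z^*)\pi_z+q_z^*\le\pi_z+q_z^*.$$

Since $(X-1)^+=X-1+\mathbb 1[X=0]$, Jensen's inequality yields

$$\mathbb E[(X-1)^+]\ge s-1+e^{-s}-\mathbb E[q_z^*]. \tag{5}$$

It remains to bound $\mathbb E[q_z^*]$. In the repeated game, let the second prover answer $z$ with a $\beta$ that attains $q_z^*$. Let the first prover answer $e$ with a uniform member of $Y_e$, or arbitrarily if $Y_e$ is empty. By regularity, the question $e$ is uniform.

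Let $\mathcal A$ be the event that some member of $Y_e$ agrees with the second prover's answer. Then $\Pr[\mathcal A]=\mathbb E[q_z^*]$. The provers win with probability at least $\mathbb E[\mathbb 1_{\mathcal A}/|Y_e|]$, where the ratio is 0 outside $\mathcal A$. This quantity is therefore at most $T^{-2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E[q_z^*]^2=\Pr[\mathcal A]^2\le\mathbb E\big[\mathbb 1_{\mathcal A}/|Y_e|\big]\cdot\mathbb E|Y_e|\le s/T^2 .$$

Substituting this into (5) completes the proof. ∎
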